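\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}#1\end{minipage}}\par\medskip}

\title{The Fewest Samples Needed to Identify\\ a Shallow Neural Network with Unknown Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
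We ask how many point values are needed to find the weights of $f(x)=\sum_{i=1}^m g_i(\ip{a_i}{x})$ on the unit ball of $\R^d$, to any prescribed accuracy, when the functions $g_i$ are unknown. For $m\le d$, Fornasier, Vyb\'\i ral and Daubechies use about $d+m^2/2$ values near each of a large number of random points. Under their hypotheses we reduce this to $md+O(m^2)$ values and an additive search cost, with polynomial stability against noise. A variant is stable also for $m>d$. We then remove every restriction on the width. For analytic nonpolynomial activations and arbitrary pairwise nonparallel weights, the optimal number of exact values has order $md+m^2$. For generic weights it is $(1+o(1))md$ in high dimension and $(c_d+o(1))m^{d/(d-1)}$ in fixed dimension, where $c_d=((d-1)!)^{1/(d-1)}/d$. Hence unknown activations can force a number of samples which is superlinear in the number of weights. The algorithms use finite differences and linear algebra. The lower bounds hold for all adaptive randomized methods with exact real data.
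\end{abstract}

{\bf AMS subject classification (MSC 2020):} 65D15, 68T07, 41A63, 68Q17

\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}

A trained network is often available only as a black box, whose inputs can be chosen and whose outputs can be read. The number of experiments which reveal its weights matters both for interpreting the network and for protecting it. We study this number for one hidden layer, without assuming that the activations are known or equal to each other. The network is then a sum of ridge functions
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^m g_i(\ip{a_i}{x}),\qquad x\in B=\{x\in\R^d:\|x\|\le1\},
\end{equation}
where $d\ge2$, the width $m$ is known, and the $a_i$ are pairwise nonparallel unit vectors. All samples are taken in $B$. We are interested in sample counts which do not grow with the accuracy required of the weights.

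We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_m$ for the $m$th largest singular value, and $C$ for constants which may change from line to line. Tensors are treated as vectors. The matrix with columns $a_i^{\otimes j}$ is $A_j$, and $A=A_1$. Thus
\begin{equation}\label{eq:der}
\nabla^jf(x)=A_j\gamma_j(x),\qquad \gamma_j(x)=\bigl(g_i^{(j)}(\ip{a_i}{x})\bigr)_{i=1}^m .
\end{equation}
The error $\dist(\hat a,a)$ of approximate weights is the minimum of $(\sum_i\|\hat a_{\pi(i)}\pm a_i\|^2)^{1/2}$ over permutations $\pi$ and signs. An algorithm is \emph{efficient} if the number of its real arithmetic operations and of its eigenvalue and singular value decompositions is polynomial in $m$, $d$ and the number of samples.

\subsection{Ridge functions and their identification from samples}

Buhmann and Pinkus \cite{BP} showed that, under a nonvanishing condition, the directions in \eqref{eq:f} can be computed from derivatives of order $2m-1$ at one point. Recovery from finitely many values was developed in \cite{FSV}. Without a nondegeneracy assumption it is intractable already for $m=1$ \cite{MUV}.

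Our starting point is the main theorem of Fornasier, Vyb\'\i ral and Daubechies \cite[Theorem 1.1]{FVD}. It concerns linearly independent weights, so $m\le d$, and activations with three bounded continuous derivatives. It assumes $\sigma_m(J[f])\ge\alpha_1>0$ and $\sigma_m(H_2[f])\ge\alpha_2>0$, where
\[
J[f]=\E\,\nabla f(x)\otimes\nabla f(x),\qquad H_2[f]=\E\,\nabla^2f(x')\otimes\nabla^2f(x'),
\]
$x$ is uniform on $\mathbb S^{d-1}$, and $x'$ is uniform on the unit sphere of the span of the weights. The weights are recovered, up to a multiple of the finite difference step, from
\begin{equation}\label{eq:old}
m_{\mathcal X}\,[\,d+1+(m+1)(m+2)/2\,]
\end{equation}
exact values. If $L$ bounds the derivatives of the $g_i$, the estimates of \cite{FVD} give failure probability $\delta$ for $m_{\mathcal X}$ of order $m^2L^2\log(m/\delta)/\min(\alpha_1,\alpha_2)$. A uniform approximation of $f$ is then built from its restrictions to $m$ segments.

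This method was carried to deeper networks in \cite{FFKR}. Fornasier, Klock, Mondelli and Rauchensteiner \cite{FKMR} reached widths $m\log^2m=O(d^2)$ with $O(dm^2\log^2m)$ values, for random weights and one known activation with unknown shifts. Joint factorizations of Hessians are also used in \cite{DDI,HV}. Liu \cite{Liu} treats arbitrary widths, separated weights, unknown Lipschitz activations and noise. His number of queries is a polynomial in the parameters and in the inverse accuracy, and the queries range far outside the ball on which $f$ is recovered.

If the activation is known and analytic, then $2q+1$ generic values determine a network with $q$ parameters as a function \cite{Sontag,SSDMD}. This gives no efficient algorithm, and it does not apply to \eqref{eq:f}, which has infinitely many parameters. Counting parameters does not by itself give a lower bound either. Indeed, $\lceil\log_2D\rceil+1$ adaptive continuous measurements recover a vector of $\R^D$ to any accuracy \cite{KNU}. We know of no earlier matching upper and lower bounds for \eqref{eq:f} as the width grows.

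\subsection{Outline of the approach}

\begin{itemize}
\item[1.] ({\bf Selection of points}) We test a random point before paying for a gradient there. Only $m$ points are kept, see Section \ref{sec:select}. They yield the span of the weights in Section \ref{sec:active}.
\item[2.] ({\bf Weight recovery}) Two $m\times m$ matrices of directional derivatives separate the neurons, and $md$ more derivatives give the weights, see Section \ref{sec:weights}. This step is a form of Jennrich's simultaneous diagonalization \cite{LRA}, whose stability and overcomplete versions were studied in \cite{BCMV,GVX}.
\item[3.] ({\bf Arbitrary width}) In Section \ref{sec:wide} we find some coordinates of all weights from Hankel matrices of derivatives, in the tradition of \cite{BP,BCMT}. Two independence lemmas reduce the order of these derivatives and the price of each further coordinate.
\item[4.] ({\bf Activation functions}) Section \ref{sec:funct} turns the weights into a uniform approximation of $f$.
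\item[5.] ({\bf Lower bounds}) In Section \ref{sec:lower} we show that an initial block of values, of order $m^{d/(d-1)}$, can be explained by the activations alone, wherever it is taken. Each later value removes at most one degree of freedom from the weights.
\end{itemize}

\subsection{Main results of the paper}

The first result has the hypotheses of \cite[Theorem 1.1]{FVD}. In it and in the next theorem, the stated bounds are known to the algorithm, $L\ge1$, and $0<\delta<1/2$.

\begin{thm}\label{thm:1}
Let $m\le d$ and $g_i\in C^3[-1,1]$ with $|g_i^{(j)}|\le L$ for $j=1,2,3$. Assume $\sigma_m(J[f])\ge\alpha_1>0$ and $\sigma_m(H_2[f])\ge\alpha_2>0$. Let $b\ge\|A\|^2$, for example $b=m$, and put
\[
\chi=1+b^2L^2\Bigl(\frac1{d\alpha_1}+\frac1{m\alpha_2}\Bigr).
\]
There is $K$, polynomial in $d,b,L,1/\alpha_1,1/\alpha_2,1/\delta$, with the following property. For $0<h\le1/K$, an efficient randomized algorithm uses at most
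\begin{equation}\label{eq:new}
md+Cm^2+C\chi\,(m+\log(1/\delta))
\end{equation}
values of $f$, each with an arbitrary error of size at most $h^3$, and finds $\hat a$ with $\dist(\hat a,a)\le Kh$. From $Cm^2/h$ further such values it finds $\hat f=\sum_i\hat g_i(\ip{\hat a_i}{\cdot})$ with $\|f-\hat f\|_{L_\infty(B)}\le Kh$. Both bounds hold with probability at least $1-\delta$, and $C$ is absolute.
\end{thm}

With $b\le m$ the last term of \eqref{eq:new} is $O(m_{\mathcal X})$, so the product \eqref{eq:old} has become a sum. Remark \ref{rem:chi} gives examples with $\chi=O(1)$. For them and fixed $\delta$, the count is $md+O(m^2)$, while \eqref{eq:old} has order at least $m^2d^2$. In exchange, our algorithm has more rounds of adaptivity than that of \cite{FVD}, and $K$ depends on $\delta$.

The second result dispenses with linear independence of the weights. Given a probability measure $\mu$ on $B$, call a map $y:B\to\R^m$ \emph{$(\tau,p)$-spread} if it satisfies the small-ball condition
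\[
\mu\{x:|\ip{y(x)}{w}|\ge\tau\}\ge p\qquad\text{for all unit vectors }w\in\R^m .
\]

\begin{thm}\label{thm:2}
Fix $k\ge1$. Let $g_i\in C^{k+2}[-1,1]$ with $|g_i^{(j)}|\le L$ for $1\le j\le k+2$. Assume that $\sigma_m(A_k)\ge\tau>0$ and that $\gamma_{k+1}$ is $(\tau,p)$-spread for a measure from which we can draw points. Then the conclusions of Theorem \ref{thm:1} hold for data errors of size $h^{k+2}$, with \eqref{eq:new} replaced by
\[
Cm\bigl(d+(m+\log(1/\delta))/p\bigr).
\]
Here $K$ is polynomial in $m,d,L,1/\tau,1/\delta$. This polynomial and $C$ depend only on $k$.
\end{thm}

Remark \ref{rem:p} gives a simple condition for $p=1/2$. Then $O(md+m^2)$ values suffice for widths up to $\binom{d+k-1}{k}$. For $k=2$ this saves a factor of order $d\log^2m$ over \cite{FKMR}, with deterministic weights and unknown activations. It requires more smoothness than \cite{FKMR}, so the two sets of hypotheses are not nested.

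We now turn to arbitrary widths and exact data. Define
\begin{equation}\label{eq:Nstar}
\kappa=\min\Bigl\{k:\binom{k+d-1}{d-1}>m\Bigr\},\qquad N_*(m,d)=md+\Bigl\lceil\frac{(m+1)\kappa}{d}\Bigr\rceil .
\end{equation}
The bounds $(1+\frac{k}{d-1})^{d-1}\le\binom{k+d-1}{d-1}\le(e(1+\frac kd))^{d-1}$ show that $N_*$ has order $md+m^{d/(d-1)}$, with absolute constants. For fixed $d$ and $m\to\infty$,
\[
N_*(m,d)\sim\frac{((d-1)!)^{1/(d-1)}}{d}\;m^{d/(d-1)} .
\]

A \emph{scheme of size $N$} is a family of randomized algorithms, indexed by $h>0$, each of which uses at most $N$ exact values. It \emph{identifies} $f$ if $\dist(\hat a,a)\to0$ in probability as $h\to0$. An activation is \emph{admissible} if it is real analytic on an open interval containing $[-1,1]$ and is not a polynomial. To speak of generic weights we let their lengths vary too, and write
\begin{equation}\label{eq:fw}
f(x)=\sum_{i=1}^m g_i(\ip{w_i}{x}),\qquad w_i\in B\setminus\{0\},\quad a_i=w_i/\|w_i\|.
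\end{equation}

\begin{thm}\label{thm:3}
There are efficient nonadaptive schemes, depending only on $m$ and $d$, as follows.
\begin{enumerate}
\item[(i)] A scheme of size $md+3m^2$ identifies \eqref{eq:fw} for all admissible activations and all pairwise nonparallel weights.
\item[(ii)] A scheme of size $N(m,d)$ identifies \eqref{eq:fw}, for every choice of admissible activations, for almost all $(w_1,\dots,w_m)\in B^m$. Here $N\le e^{C\sqrt{\log m}}N_*$ for all $m,d\ge2$, and
\[
N(m,d)\le(1+o(1))N_*(m,d)\qquad(m\to\infty)
\]
if either $d$ is fixed or $d\ge e^{C\sqrt{\log m}}$. The constant $C$ is absolute.
\end{enumerate}
In both cases $\dist(\hat a,a)=O(h)$ almost surely, and $O(m^3/h)$ further, adaptive, values give $\|f-\hat f\|_{L_\infty(B)}=O(h)$. The error constants depend on $f$ and on the random draws.
\end{thm}

These counts are optimal in the following sense. No restriction other than Borel measurability is placed on the algorithms.

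\begin{thm}\label{thm:4}
The following bounds hold for adaptive randomized methods with exact data.
\begin{enumerate}
\item[(i)] A scheme which identifies all networks of Theorem \ref{thm:3}(i) has size at least $\max\{md+1,\ m(m+5)/2\}$.
\item[(ii)] A scheme with the identification property of Theorem \ref{thm:3}(ii) has size at least $N_*(m,d)$.
\item[(iii)] Fix $L,b,\alpha_1,\alpha_2$ such that some network satisfies the hypotheses of Theorem \ref{thm:1} with strict inequalities. A scheme which identifies all networks satisfying these hypotheses has size at least $md+1$.
\end{enumerate}
\end{thm}

For fixed $\delta$, the count \eqref{eq:new} is therefore optimal up to a constant if $\chi=O(d)$, and up to a factor $1+o(1)$ if $m+\chi=o(d)$; see Theorem \ref{thm:local} for the statement at a fixed success probability. We leave open the factor $e^{C\sqrt{\log m}}$ in the intermediate dimensions of Theorem \ref{thm:3}(ii) and the optimal dependence on $\chi$. We claim no polynomial stability in Theorem \ref{thm:3}, and we do not treat passive sampling.

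\section{Selection of sampling points}\label{sec:select}

In Sections \ref{sec:select}--\ref{sec:weights} and \ref{sec:funct}, the notation $X\lesssim Y$ means $X\le K'Y$, where $K'$ is a polynomial in the parameters listed for $K$ in the theorem being proved. These polynomials can be computed in advance, so the algorithms may use them. We take $h$ below the reciprocal of a sufficiently large one. For Theorem \ref{thm:1} we put $k=1$. We use a bounded number of events of probability at least $1-\delta$, and divide $\delta$ by this number at the end.

\subsection{Finite differences and random directions}

Let $x\in B$, $1\le j\le k+1$, and let $u_1,\dots,u_j$ be unit vectors. The forward difference of $f$ at $(1-jh)x$ with steps $hu_1,\dots,hu_j$ uses at most $2^j$ points, all in $B$. Divided by $h^j$, it is an average of $\nabla^jf(\cdot)[u_1,\dots,u_j]$ over points within distance $2jh$ of $x$. With data errors $h^{k+2}$, it gives $\nabla^jf(x)[u_1,\dots,u_j]$ up to
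\[
2jmLh+2^jh^{k+2-j}\lesssim h.
\]
We call this computation a \emph{probe}. By rescaling, probes in directions of length $\lesssim1$ also have error $\lesssim h$.

\begin{lem}\label{lem:gauss}
Let $u_1,\dots,u_m$ be independent standard Gaussian vectors in $\R^d$, let $l\ge1$, and put $U_l=(\ip{a_i}{u_t}^l)_{t,i}$. With probability at least $1-\delta$,
\[
\|A_lc\|\le\sqrt m\,(Clm/\delta)^l\,\|U_lc\|\qquad\text{for all }c\in\R^m.
\]
\end{lem}
\begin{proof}
Let $T_1,\dots,T_n$ be an orthonormal basis of the range of $A_l$, and let $W=(\ip{T_s}{u_t^{\otimes l}})_{t,s\le n}$. Condition on all rows but the $t$th and choose a unit vector $\nu$ orthogonal to them. The distance of row $t$ from their span is at least $|\ip{T}{u_t^{\otimes l}}|$, where $T=\sum_s\nu_sT_s$ is symmetric and has norm one. By Theorem \ref{thm:CW}, with probability $1-\delta$ all these distances are at least $(\delta/(Clm))^l$. Their reciprocals are the lengths of the columns of $W^{-1}$, so $\|W^{-1}\|\le\sqrt m(Clm/\delta)^l$. Finally, if $A_lc=\sum_s c'_sT_s$, then $Wc'$ consists of the first $n$ entries of $U_lc$.
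\end{proof}

\subsection{Testing before sampling}

Let $y$ be $(\tau,p)$-spread with $\|y\|\le R$. A \emph{test} returns $\ip{y(x)}{w}$ for a chosen unit vector $w$. An \emph{evaluation} returns the whole vector $y(x)$. Both have error at most $\eta$.

\algbox{\begin{algorithm}\label{alg:select}\
\begin{itemize}
\item Put $S_0=0$. For $t=1,\dots,2m$, let $w$ be a unit eigenvector for the least eigenvalue of $S_{t-1}$. Draw points $x\sim\mu$ until the test of $\ip{y(x)}{w}$ has modulus at least $3\tau/4$. Evaluate $y$ there, call the result $\tilde y_t$, and put $S_t=S_{t-1}+\tilde y_t\tilde y_t^T$.
\item Stop with failure if this needs more than $\lceil(4m+8\log(1/\delta))/p\rceil$ tests.
\item Delete vectors one at a time, each time minimizing $\tr(\sum\tilde y_t\tilde y_t^T)^{-1}$ for the remaining ones, until $m$ are left. Return their points $x_1,\dots,x_m$.
\end{itemize}\end{algorithm}}

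The determinant argument below is familiar from online row sampling \cite{CMP}. The deletion rule is the one analyzed in \cite{AB}.

\begin{lem}\label{lem:select}
If $\eta\le\tau^2/(70m^2R)$, then with probability at least $1-\delta$ the algorithm does not fail, and $Y=(y(x_1)|\dots|y(x_m))$ satisfies $\sigma_m(Y)\ge\tau^2/(70m^{3/2}R)$.
\end{lem}
\begin{proof}
Since $\tau\le R$, we have $\eta\le\tau/8$. Given the past, each test is therefore passed with probability at least $p$, and Chernoff's inequality bounds the failure probability by $\delta$. An accepted vector satisfies $|\ip{\tilde y_t}{w}|\ge\tau/2$ and $\|\tilde y_t\|\le2R$.

Put $\lambda=\tau^4/(600mR^2)$ and suppose that $\sigma_m(S_{2m})\le\lambda$. The same then holds for every $S_t$, so
\[
\frac{\det(S_t+\lambda I)}{\det(S_{t-1}+\lambda I)}=1+\tilde y_t^T(S_{t-1}+\lambda I)^{-1}\tilde y_t\ge\frac{\tau^2}{8\lambda}.
\]
As $\|S_{2m}+\lambda I\|\le9mR^2$, multiplication gives $(\tau^2/(8\lambda))^{2m}\le(9mR^2/\lambda)^m$. This contradicts the choice of $\lambda$. Hence $\tr S_{2m}^{-1}\le m/\lambda$.

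Suppose that $n>m$ vectors remain, and let $S$ be the sum of their outer products. Deleting $\tilde y$ increases $\tr S^{-1}$ by $\tilde y^TS^{-2}\tilde y/(1-\tilde y^TS^{-1}\tilde y)$. The numerators sum to $\tr S^{-1}$, and the nonnegative denominators sum to $n-m$. So the best deletion multiplies the trace by at most $(n-m+1)/(n-m)$, and the final trace is at most $m(m+1)/\lambda$. The computed matrix thus has $\sigma_m\ge\tau^2/(35m^{3/2}R)$. It differs from $Y$ by at most $\sqrt m\,\eta$.
\end{proof}

\subsection{From second moments to spreading}

\begin{lem}\label{lem:spread}
Consider \eqref{eq:f} in dimension $D\ge2$, with $\mu$ uniform on $\mathbb S^{D-1}$ and $L,b$ as in Theorem \ref{thm:1}. Let $j\in\{1,2\}$ and $\sigma_m(\E\,\nabla^jf\otimes\nabla^jf)\ge\alpha>0$. Then $\sigma_m(A_j)^2\ge\alpha/(mL^2)$, and $\gamma_j$ is $(\tau,p)$-spread with
\[
\tau=\frac12\sqrt{\frac\alpha b},\qquad\frac1p=1+\frac{4b^2L^2}{(D-1)\alpha}.
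\]
\end{lem}
\begin{proof}
The matrix in the hypothesis is $A_j\Gamma A_j^T$ with $\Gamma=\E\gamma_j\gamma_j^T$. The first claim follows from $\|\Gamma\|\le mL^2$. The matrix $A_2^TA_2$ is the entrywise square of $A^TA$, which has unit diagonal. By the Schur product theorem, its eigenvalues lie between the extreme eigenvalues of $A^TA$. Hence $\|A_j\|^2\le b$ and $\sigma_m(\Gamma)\ge\alpha/b$.

For a unit vector $w$ put $\phi=\ip{\gamma_j}{w}$, $\psi=(|\phi|-\tau)_+$ and $p'=\mu\{\psi>0\}$. Then $\E\phi^2\ge4\tau^2$, so $\E\psi^2\ge\tau^2$. Moreover $\|\nabla\phi\|^2\le bL^2$, and the spherical gradient of $\psi$ vanishes almost everywhere on $\{\psi=0\}$. The Cauchy--Schwarz inequality and the Poincar\'e inequality on the sphere give
\[
(1-p')\tau^2\le(1-p')\E\psi^2\le\operatorname{Var}\psi\le\frac{p'\,bL^2}{D-1}.
\]
Thus $p'\ge p$.
\end{proof}

\begin{rem}\label{rem:chi}
Let $b$ and $L$ be bounded, and suppose that $\sigma_m(A)$, $|g_i''|$ and $|g_i'''|$ are at least a constant $c_0>0$. Exponential activations are an example. For $j=1,2$ we have $\E[g_i^{(j)}(\ip{a_i}{x})x]=s_ia_i$ with $|s_i|\ge c_0/D$. Bessel's inequality gives $\E\phi^2\ge D\|\E[\phi x]\|^2\ge c_0^4/D$. We may therefore take $\alpha_1=c_0^6/d$ and $\alpha_2=c_0^6/m$, so that $\chi=O(1)$.

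On the other hand, for $m\ge2$ the Poincar\'e inequality always gives $\alpha_1\le\|\operatorname{Cov}\nabla f\|\le b^2L^2/(d-1)$. So the number $m_{\mathcal X}$ in \eqref{eq:old} has order at least $m^2d$ when $b$ is bounded. The same inequality shows that the dependence of $K$ on $d$ is already contained in its dependence on $b,L,1/\alpha_1$.
\end{rem}

\section{Active subspace identification and dimensionality reduction}\label{sec:active}

\begin{prop}\label{prop:active}
Under the hypotheses of Theorem \ref{thm:1}, a number of values bounded by \eqref{eq:new} yields, with probability at least $1-\delta$, a $d\times m$ matrix $\tilde Q$ with orthonormal columns and $\|\tilde Q-Q\|\lesssim h$. Here the columns of $Q$ form an orthonormal basis of the span of the weights.
\end{prop}
\begin{proof}
Let $\Omega$ be a standard Gaussian $d\times m$ matrix. By Lemmas \ref{lem:gauss} and \ref{lem:spread} we may assume that $\|\Omega\|\lesssim1$ and $\sigma_m(\Omega^TA)\gtrsim1$. Then $y=\Omega^T\nabla f=\Omega^TA\gamma_1$ is $(\tau',p)$-spread with $\tau'\gtrsim1$ and $1/p\le C\chi$, and $\|y\|\lesssim1$. A test is one probe in the direction $\Omega w$, and an evaluation is $m$ probes.

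Lemma \ref{lem:select} provides points for which $X=(\nabla f(x_1)|\dots|\nabla f(x_m))$ satisfies $\sigma_m(X)\ge\sigma_m(\Omega^TX)/\|\Omega\|\gtrsim1$. The $d$ coordinate probes at $x_s$ share their base point. So $m(d+1)$ values give $\tilde X$ with $\|\tilde X-X\|\lesssim h$. Take $Q=X(X^TX)^{-1/2}$ and $\tilde Q=\tilde X(\tilde X^T\tilde X)^{-1/2}$.
\end{proof}

The function $f\circ Q$ is a network on $\R^m$ with unit weights $Q^Ta_i$ and the same activations. Since the third derivatives of $f$ are bounded, a second order probe of $f\circ\tilde Q$ gives the corresponding derivative of $f\circ Q$ up to an error $\lesssim h$. We can thus probe $f\circ Q$ without knowing $Q$.

\section{Identification of weights}\label{sec:weights}

We work under the hypotheses of Theorem \ref{thm:2}. A tilde marks a quantity computed from probes.

\algbox{\begin{algorithm}\label{alg:weights}\
\begin{itemize}
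\item Draw independent standard Gaussian vectors $u_1,\dots,u_m,v,v'$. Define $y(x)=(\nabla^{k+1}f(x)[v,u_t,\dots,u_t])_{t=1}^m$, and define $y'$ with $v'$ in place of $v$.
\item Apply Algorithm \ref{alg:select} to $y$, obtaining $x_1,\dots,x_m$.
\item Probe the matrices $Y$, $Y'$ and $Z$ whose columns are $y(x_s)$, $y'(x_s)$ and $\nabla^{k+1}f(x_s)[\,\cdot\,,v,\dots,v]$, respectively.
\item Compute the spectral projectors $\tilde\Pi_i$ of $\tilde Y^{-1}\tilde Y'$. Let $\hat a_i$ be the longest column of $\tilde Z\tilde\Pi_i$, normalized.
\end{itemize}\end{algorithm}}

\begin{prop}\label{prop:weights}
With probability at least $1-\delta$, Algorithm \ref{alg:weights} achieves $\dist(\hat a,a)\lesssim h$. It uses $O(md+m^2)$ probes and $O((m+\log(1/\delta))/p)$ tests. A test takes $m$ probes in general and one probe if $k=1$.
\end{prop}
\begin{proof}
For $k=1$ we have $\ip{y(x)}{w}=\nabla^2f(x)[v,\sum_tw_tu_t]$, which is one probe. The other counts are immediate.

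\emph{Step 1. The random directions.}
Put $D=\diag(\ip{a_i}{v})$ and $\zeta_i=\ip{a_i}{v'}/\ip{a_i}{v}$. With the required probability, all Gaussian vectors have length $\lesssim1$, $\sigma_m(D)\gtrsim1$, and $\sigma_m(U_k)\gtrsim1$ by Lemma \ref{lem:gauss}. Let $\omega$ be the acute angle between the lines through $a_i$ and $a_j$, $i\ne j$. For a suitable sign,
\[
\sqrt2\,\tau\le\|a_i^{\otimes k}-(\pm a_j)^{\otimes k}\|\le k\|a_i\mp a_j\|\le\sqrt2\,k\sin\omega .
\]
Given $v$, the difference $\zeta_i-\zeta_j$ is Gaussian with standard deviation
\[
\Bigl\|\frac{a_i}{\ip{a_i}{v}}-\frac{a_j}{\ip{a_j}{v}}\Bigr\|\ge\frac{\sin\omega}{\|v\|}\gtrsim1.
\]
So we may also assume that $|\zeta_i-\zeta_j|\ge3r$ for all $i\ne j$, where $1\ge r\gtrsim1$.

\emph{Step 2. Exact identities.}
The map $y=U_kD\gamma_{k+1}$ is $(\tau',p)$-spread with $\tau'\gtrsim1$, and $\|y\|\lesssim1$. Lemma \ref{lem:select} gives $\|Y^{-1}\|\lesssim1$. Let $G$ have the columns $\gamma_{k+1}(x_s)$. By \eqref{eq:der},
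\[
Y=U_kDG,\qquad T:=Y^{-1}Y'=G^{-1}\diag(\zeta_i)\,G,\qquad Z=AD^kG.
\]
Here $\|G\|\le mL$ and $\|G^{-1}\|=\|Y^{-1}U_kD\|\lesssim1$. The spectral projectors of $T$ are $\Pi_i=G^{-1}e_ie_i^TG$. Hence
\[
Z\Pi_i=\ip{a_i}{v}^k\,a_i\,e_i^TG.
\]
All columns of this matrix are multiples of $a_i$, and the longest has length $\gtrsim1$.

\emph{Step 3. Perturbation.}
The matrix $\tilde T=\tilde Y^{-1}\tilde Y'$ satisfies $\|\tilde T-T\|\lesssim h$. On the circle $|z-\zeta_i|=r$ we have $\|(z-T)^{-1}\|\le\|G\|\|G^{-1}\|/r\lesssim1$. By a Neumann series, the resolvents of $T$ and $\tilde T$ differ there by $\lesssim h$. Integration over the circle shows that the Riesz projectors satisfy $\|\tilde\Pi_i-\Pi_i\|\lesssim h$. In particular they have the same rank. So $\tilde T$ has exactly one eigenvalue inside each circle, and it is real. The longest column of $\tilde Z\tilde\Pi_i$ has length $\gtrsim1$ and lies within $\lesssim h$ of a multiple of $a_i$. The claim follows by normalization.
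\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
The assertion of Theorem \ref{thm:2} about the weights is Proposition \ref{prop:weights}. For Theorem \ref{thm:1}, apply Proposition \ref{prop:active}. If $m=1$, then $Q=\pm a_1$ and we are done. Otherwise apply Lemma \ref{lem:spread} to $f\circ Q$ with $D=m$ and $j=2$. Together with $\sigma_m(Q^TA)=\sigma_m(A)\gtrsim1$, it verifies the hypotheses of Theorem \ref{thm:2} with $k=1$, $\tau\gtrsim1$ and $1/p\le C\chi$.

Run Algorithm \ref{alg:weights} on $f\circ Q$, with the probes described at the end of Section \ref{sec:active}, and multiply its output by $\tilde Q$. As the dimension is now $m$, this takes $O(m^2+\chi(m+\log(1/\delta)))$ values. The assertions about $\hat f$ follow from Proposition \ref{prop:funct} below.
\end{proof}

\begin{rem}\label{rem:p}
Suppose that the $g_i$ have $2k+2$ continuous derivatives bounded by $L$, and that $\sigma_m(A_k)$ and all $|g_i^{(2k+1)}(0)|$ are at least $\tau_0\in(0,1]$. Then Theorem \ref{thm:2} applies with $p=1/2$ and with $1/\tau$ polynomial in $m,d,L,1/\tau_0$.

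To see this, let $u$ be standard Gaussian, and put $x=\rho u$ if $\|u\|\le2\sqrt d$ and $x=0$ otherwise. The first case has probability at least $3/4$. In that case, for a unit vector $w$, Taylor's formula gives $|\ip{\gamma_{k+1}(x)}{w}-P(u)|\le mL(2\rho\sqrt d)^{k+1}$. The polynomial $P$ has degree $k$, and its leading tensor has norm at least $\rho^k\tau_0^2/k!$. By Theorem \ref{thm:CW}, $|P(u)|\ge c_k\rho^k\tau_0^2$ with probability at least $3/4$. It remains to take $\rho=c_k'\tau_0^2/(mLd^{(k+1)/2})$ with $c_k'$ small.
\end{rem}

\section{Networks of arbitrary width}\label{sec:wide}

Let $f$ be given by \eqref{eq:fw} with admissible activations and pairwise nonparallel weights. Draw $x_0$ uniformly from $B$ and draw independent standard Gaussian vectors $v_0,\dots,v_{d-1}$. In this section coordinates are numbered from $0$ to $d-1$. Put
\[
z_{il}=\frac{\ip{w_i}{v_l}}{\ip{w_i}{v_0}},\qquad c_{ij}=g_i^{(j)}(\ip{w_i}{x_0})\ip{w_i}{v_0}^j .
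\]
Almost surely the $v_l$ form a basis, all $c_{ij}$ are nonzero, and $z_{11},\dots,z_{m1}$ are distinct. The vector $z_i=(z_{il})_l$ determines $\pm a_i$ through a linear system. For a multi-index $\beta$,
\begin{equation}\label{eq:mom}
F_\beta:=\partial_{v_0}^{\beta_0}\cdots\partial_{v_{d-1}}^{\beta_{d-1}}f(x_0)=\sum_{i=1}^mc_{i,|\beta|}\,z_i^\beta .
\end{equation}

A finite set $\Lambda\subset\mathbb N_0^d$ is a \emph{lower set} if $\beta\in\Lambda$ and $\beta'\le\beta$ imply $\beta'\in\Lambda$. For such a set, forward differences of the $|\Lambda|$ values
\[
f\Bigl(x_0+h\sum_l\beta_lv_l\Bigr),\qquad\beta\in\Lambda,
\]
give $F_\beta+O(h)$ for every $\beta\in\Lambda$. These points lie in $B$ for small $h$; otherwise the scheme returns an arbitrary answer. It is therefore enough to compute the $z_i$ from $(F_\beta)_{\beta\in\Lambda}$, for a small lower set $\Lambda$ fixed in advance, by operations which preserve errors $O(h)$.

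\subsection{Two independence lemmas}

\begin{lem}\label{lem:wronski}
For every $n\ge0$, the $m\times m$ matrix $C_n=(c_{ij})_{n\le j<n+m,\ 1\le i\le m}$, with rows indexed by $j$, is almost surely invertible.
\end{lem}
\begin{proof}
Put $\psi_i=g_i^{(n)}$. It suffices to show that the analytic function
\[
W(x,v)=\det\bigl(\psi_i^{(j)}(\ip{w_i}{x})\ip{w_i}{v}^j\bigr)_{0\le j<m,\ 1\le i\le m}
\]
does not vanish identically. Suppose that it does. For every $v$, the analytic functions $t\mapsto\psi_i(t\ip{w_i}{v})$ then have zero Wronskian near $0$, and so they are linearly dependent. Let $v=v(s)$ run through a generic affine line, so that $\ip{w_i}{v(s)}=b_i(s-s_i)$ with $b_i\ne0$ and distinct $s_i$. The infinite matrix of Taylor coefficients of these functions has rank less than $m$ for every $s$, hence also over $\R(s)$. Thus there are polynomials $p_i$, not all zero, with
\begin{equation}\label{eq:rel}
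\sum_{i=1}^mp_i(s)\,\psi_i^{(j)}(0)\,b_i^j(s-s_i)^j=0\qquad\text{for all }j\ge0.
\end{equation}
Let $q$ bound their degrees, and assume $p_1\ne0$. As $\psi_1$ is not a polynomial, there is $j\ge m(q+1)$ with $\psi_1^{(j)}(0)\ne0$. For this $j$, \eqref{eq:rel} is a nontrivial relation between the polynomials $(s-s_i)^{j+q-l}$, $0\le l\le q$.

These are nonzero multiples of $\partial_t^l(s-t)^{j+q}|_{t=s_i}$. As $s$ varies, $(s-t)^{j+q}$ spans all polynomials in $t$ of degree at most $j+q$. So a nontrivial combination of the $m(q+1)$ functionals $\partial_t^l|_{t=s_i}$ annihilates all those polynomials. This contradicts Hermite interpolation.
\end{proof}

For sets $S,T$ of $m$ multi-indices each, with all elements of $S$ of the same degree $k$, put
\[
U_S=(z_i^\beta)_{\beta\in S,\ i\le m},\qquad G_T=(c_{i,k+1+|\nu|}\,z_i^\nu)_{i\le m,\ \nu\in T}.
\]
The elements of $T$ may have different degrees.

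\begin{lem}\label{lem:generic}
For almost all weights, $U_S$ and $G_T$ are almost surely invertible.
\end{lem}
\begin{proof}
By Fubini's theorem we may fix $x_0\ne0$ and the basis $(v_l)$. Put $\xi(w)=(\ip{w}{v_l})_l$. Up to nonzero factors, column $i$ of $U_S$ and row $i$ of $G_T$ are the values at $w_i$ of
\[
\bigl(\xi(w)^\beta\bigr)_{\beta\in S}\quad\text{and}\quad\bigl(\psi^{(|\nu|)}(\ip{w}{x_0})\,\xi(w)^\nu\bigr)_{\nu\in T},\qquad\psi=g_i^{(k+1)}.
\]
We show that each of these maps has linearly independent components. Its values then span $\R^m$, so $w_1,\dots,w_m$ can be chosen one after another to make the determinant nonzero. Being analytic, the determinant is nonzero almost everywhere.

Distinct monomials are independent, which settles the first map. A relation for the second has the form $\sum_j\psi^{(j)}(s)P_j(s,w')=0$. Here $(s,w')$ are linear coordinates with $s=\ip{w}{x_0}$, and $P_j$ is homogeneous of degree $j$. The coefficient of a monomial of degree $n$ in $w'$ gives an equation $\sum_lb_ls^l\psi^{(n+l)}(s)=0$, where $b_l$ is a coefficient of $P_{n+l}$. Write $\psi^{(n)}(s)=\sum_q\psi_qs^q$ near zero. Then
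\[
\psi_q\sum_lb_l\,q(q-1)\cdots(q-l+1)=0\qquad\text{for all }q\ge0.
\]
Infinitely many $\psi_q$ are nonzero, so all $b_l$ vanish. Hence all $P_j$ vanish.
\end{proof}

\subsection{Starting and extending}

Let $2\le r\le d$, and let $S$ and $T$ be supported in the first $r$ coordinates. We use two operations. When the matrices involved are invertible, both are smooth near the exact data.

\algbox{\begin{algorithm}\label{alg:wide}\
\begin{itemize}
\item \emph{Start.} For $l<r$, form $M_l=(F_{\beta+\nu+e_l})_{\beta\in S,\,\nu\in T}$. Compute the spectral projectors $\Pi_i$ of $M_1M_0^{-1}$, and put $z_{il}=\tr(\Pi_iM_lM_0^{-1})$.
\item \emph{Extend.} If the first $r$ coordinates of all $z_i$ are known, form $U_S$. Put $y_l=U_S^{-1}(F_{\beta+e_l})_{\beta\in S}$ and $z_{il}=(y_l)_i/(y_0)_i$ for $r\le l<r'$.
\end{itemize}\end{algorithm}}

Both are correct by \eqref{eq:mom}, since $M_l=U_S\diag(z_{1l},\dots,z_{ml})G_T$, $(y_l)_i=c_{i,k+1}z_{il}$ and $z_{i0}=1$. If the elements of $T$ have degree at most $k'$, the start uses a lower set of size
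\begin{equation}\label{eq:start}
\binom{k+k'+1+r}{r}.
\end{equation}
Let $\bar S$ be the smallest lower set containing $S$. The extension uses the union of $\bar S$, $\bar S+e_0$ and the sets $\bar S+e_l$ with $r\le l<r'$. This is a lower set of size at most
\begin{equation}\label{eq:extend}
r'|\bar S|,\qquad\text{where}\quad|\bar S|\le m+\binom{k+r-1}{r}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:3}}

We treat the weights here. The approximation of $f$ is covered in Section \ref{sec:funct}.

\begin{proof}[Proof of (i)]
Start with $r=2$ and $S=T=\{(m-1-j,j):0\le j<m\}$. Then $U_S$ is an invertible Vandermonde matrix, and $G_T=\diag(c_{i,2m-1})U_S^T$. The start uses all $m(2m+1)$ multi-indices of degree at most $2m-1$ in two variables, and it yields the $z_{i1}$. The same data and the same Vandermonde matrix yield $c_{ij}$ for $m\le j\le2m-1$. So $C_m$ is known.

Write $z^{(l)}=(z_{il})_{i=1}^m$. For $n\ge1$, \eqref{eq:mom} gives
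\begin{equation}\label{eq:line}
C_nz^{(l)}=(F_{(j-1)e_0+e_l})_{n\le j<n+m}.
\end{equation}
For $2\le l<\min(m,d)$ we solve this system with $n=m$, using Lemma \ref{lem:wronski}. Each such $l$ adds $2m-1$ multi-indices.

If $d>m$, let $Z=(z^{(0)}|\dots|z^{(m-1)})$. The vectors $(\ip{w_i}{v_l})_i$ with $l<m$ almost surely span the range of $v\mapsto(\ip{w_i}{v})_i$. So every $z^{(l)}$ lies in the range of $Z$. Since $C_1$ is invertible,
\[
z^{(l)}=Z\,(C_1Z)^+\,C_1z^{(l)},
\]
where $+$ denotes the pseudoinverse. We do not know $C_1$, but \eqref{eq:line} supplies both $C_1Z$ and $C_1z^{(l)}$. Each remaining $l$ adds only $m$ multi-indices. Before taking the pseudoinverse of the approximate $C_1Z$, we discard singular values below $\sqrt h$. For small $h$ this restores the exact rank, and so the error stays $O(h)$. The total size is at most
\[
m(2m+1)+m(d-2)+(m-1)(m-2)\le md+3m^2.\qedhere
\]
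\end{proof}

\begin{proof}[Proof of (ii)]
By Lemma \ref{lem:generic}, any choice of $S$ and $T$ is allowed. We give three designs, and the scheme uses the smallest one available.

\emph{Step 1. Fixed dimension.}
Start with $r=d$, $k=\kappa$, and the least $k'$ such that $\binom{k'+d}{d}\ge m$. As $m\to\infty$, we have $m\sim\kappa^{d-1}/(d-1)!$ and $k'=O(m^{1/d})=o(\kappa)$. Thus \eqref{eq:start} is asymptotic to $\kappa^d/d!\sim m\kappa/d\sim N_*$.

\emph{Step 2. All dimensions.}
Put $\ell=\lceil\sqrt{\log m}\rceil+1$, $r=\min(d,\ell)$ and $k=(r-1)\lfloor m^{1/(r-1)}\rfloor$. Then $\binom{k+r-1}{r-1}\ge(1+\frac k{r-1})^{r-1}>m$, so $S$ exists. Start with $T=S$. By \eqref{eq:start}, the size is
\[
N_0\le\bigl(e(2k+1+r)/r\bigr)^r\le9^rm^{r/(r-1)}.
\]
If $d\le\ell$, we are finished and $N_0\le C9^\ell N_*$. Otherwise $N_0\le(9e)^\ell m$, and we extend to $r'=d$. Since $|\bar S|\le N_0$, the total is at most $(d+1)N_0\le2(9e)^\ell N_*$.

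\emph{Step 3. High dimension.}
Let $s$ be the least integer with $\binom{\ell+s-1}{\ell}\ge m$. The bounds $(s/\ell)^\ell\le\binom{\ell+s-1}{\ell}\le(e(1+s/\ell))^\ell$, valid for every positive integer $s$, show that $s\le\ell e^\ell$ and that $\ell/s\to0$ as $m\to\infty$. Use Step 2 to obtain only the first $s$ coordinates. Then extend to all $d$ coordinates with a set $S$ of degree $\ell$ in $s$ variables. By minimality of $s$,
\[
\binom{\ell+s-1}{s}=\binom{\ell+s-2}{\ell}\frac{\ell(\ell+s-1)}{s(s-1)}=o(m).
\]
By \eqref{eq:extend}, the total is at most $(s+1)(9e)^\ell m+(1+o(1))md$. If $d\ge e^{C\sqrt{\log m}}$ with $C$ large enough, the first term is $o(md)$. Finally, $md\le N_*$.
\end{proof}

\section{Recovering the activation functions}\label{sec:funct}

For $m>d$ the activations are not determined individually, because polynomial parts can cancel. We recover their $k$th derivatives and fit the lower order terms jointly.

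\begin{prop}\label{prop:funct}
Let $g_i\in C^{k+1}[-1,1]$ with $|g_i^{(j)}|\le L$ for $1\le j\le k+1$, and let $\sigma_m(A_k)\gtrsim1$. Suppose that unit vectors with $\dist(\hat a,a)\lesssim h$ are given. Then $O(km^2/h+k^2m)$ values, with errors at most $h^{k+2}$, efficiently yield $\hat f=\sum_i\hat g_i(\ip{\hat a_i}{\cdot})$ such that $\|f-\hat f\|_{L_\infty(B)}\lesssim h$ with probability at least $1-\delta$.
\end{prop}
\begin{proof}
After relabelling and reflecting the activations, $\|\hat a_i-a_i\|\lesssim h$. Draw $u_1,\dots,u_m$ as in Lemma \ref{lem:gauss}. We may assume that $\|u_t\|\lesssim1$ and $\|A_lc\|\lesssim\|U_lc\|$ for all $c$ and $1\le l\le k$. Define $\hat A_l$ and $\hat U_l$ with $\hat a_i$ in place of $a_i$. At any $x\in B$, the $m$ probes $\nabla^lf(x)[u_t,\dots,u_t]$ give $U_l\gamma_l(x)$ up to $\lesssim h$. Each takes $l+1$ values.

First let $l=k$ and $x=s\hat a_i$, with $s$ in a grid of mesh $h$ in $[-1,1]$. Multiply the measured vector by $\hat U_k^{-1}$. The $i$th entry of the result is $g_i^{(k)}(s)$ up to $\lesssim h$. This gives step functions $\varphi_i$ with $\|\varphi_i-g_i^{(k)}\|_\infty\lesssim h$.

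Next let $1\le l<k$ and $x=0$, and call the measured vector $\tilde y$. Let $c_l$ minimize $\|\hat U_lc-\tilde y\|^2+h^2\|c\|^2$. Comparison with $c=\gamma_l(0)$ shows that $\|c_l\|\lesssim1$ and $\|U_l(c_l-\gamma_l(0))\|\lesssim h$. It follows that $\|\hat A_lc_l-\nabla^lf(0)\|\lesssim h$.

With $\tilde f(0)$ the measured value at zero, define
\[
\hat g_i(t)=\frac{\tilde f(0)}m+\sum_{l=1}^{k-1}(c_l)_i\frac{t^l}{l!}+\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\varphi_i(s)\,ds.
\]
The polynomial parts of $\hat f$ add up to the Taylor polynomial of $f$ of degree $k-1$, up to $\lesssim h$ on $B$. Each integral is within $\lesssim h$ of the Taylor remainder of $g_i$, and this remainder is $L$-Lipschitz. The bound follows.
\end{proof}

For Theorem \ref{thm:3}, absorb $\|w_i\|$ into $g_i$ and take $k=\max(1,m-1)$. The tensors $a_i^{\otimes k}$ are independent, since for each $i$ some product of $m-1$ linear forms vanishes at every $a_j$ except $a_i$. The bounds on $u_t$ and $U_l$ hold almost surely with some finite constants. The proof above therefore gives error $O(h)$ from $O(m^3/h)$ values.

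\section{Lower bounds}\label{sec:lower}

We prove that $N_*$ values are needed even in an arbitrarily small neighbourhood of a given network. Put
\begin{equation}\label{eq:n}
n=N_*-m(d-1),\qquad\text{so that}\quad n<(m+1)(1+\kappa/d).
\end{equation}
Fix pairwise nonparallel unit vectors $a_i^0$ and functions $g_i^0$ analytic near $[-1,1]$; polynomials are allowed. Let the columns of $E_i$ be an orthonormal basis of $(a_i^0)^\perp$. For $\vartheta\in[0,1]^{m(d-1)}$ and $q\in\R^{mn}$, put
\[
a_i(\vartheta)=\frac{a_i^0+\rho E_i\vartheta_i}{\|a_i^0+\rho E_i\vartheta_i\|},\qquad
f_{\vartheta,q}(x)=\sum_{i=1}^m\Bigl(g_i^0(\ip{a_i(\vartheta)}{x})+\rho\sum_{j=0}^{n-1}q_{ij}\ip{a_i(\vartheta)}{x}^j\Bigr).
\]
Here $\rho>0$ is fixed and so small that $\|\vartheta-\vartheta'\|\le C\dist(a(\vartheta),a(\vartheta'))$ on the cube. In this section constants may depend on all these data, but not on the algorithm, the sampling points or the accuracy $\varepsilon$.

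\begin{thm}\label{thm:local}
Let $\vartheta$ and $q$ be independent and uniform on their unit cubes. Then
\[
\lim_{\varepsilon\to0}\ \sup\ \PP\bigl(\dist(\hat a,a(\vartheta))\le\varepsilon\bigr)=0,
\]
where the supremum is over all adaptive randomized algorithms which use fewer than $N_*(m,d)$ exact values of $f_{\vartheta,q}$.
\end{thm}

Two difficulties have to be met. The sampling points may cluster on many scales as $\varepsilon\to0$, and they may depend on all digits of the earlier answers.

\subsection{Interpolation by ridge polynomials}

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ on $\R^d$, with $\mathcal P_{-1}=\{0\}$. The counting step in the next lemma is an elementary substitute for Macaulay's bound on Hilbert functions.

\begin{lem}\label{lem:ideal}
Let $I\subset\R[x_1,\dots,x_d]$ be an ideal of codimension $t\le n$. For almost every $\vartheta$, the polynomials $\ip{a_i(\vartheta)}{\cdot}^j$ with $i\le m$ and $0\le j<n$ span $\R[x]/I$.
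\end{lem}
\begin{proof}
The exponents of the standard monomials of $I$, for a graded monomial order, form a lower set $\Lambda$ of size $t$. Its number of elements of degree $j$ is
\[
h_j=\dim(\mathcal P_j+I)/(\mathcal P_{j-1}+I),
\]
and $h_j=0$ for $j\ge n$. The map $(\beta,l)\mapsto(\beta-e_l,l)$, defined when $\beta_l\ge1$, is injective. Therefore
\[
jh_j=\sum_{\beta\in\Lambda,\,|\beta|=j}\ \sum_l\beta_l\le\sum_{\nu\in\Lambda,\,|\nu|=j-1}\ \sum_l(\nu_l+1)=(j-1+d)h_{j-1}.
\]
Summing over $1\le j\le k$ gives $kh_k\le d\sum_{j<k}h_j$, and so $t\ge h_k(1+k/d)$. If $h_k>m$, then $k\ge\kappa$ by \eqref{eq:Nstar}, which contradicts \eqref{eq:n}. Thus $h_j\le m$ for every $j$.

The $j$th powers of linear forms span the homogeneous polynomials of degree $j$. Hence some $m$ of them span $(\mathcal P_j+I)/(\mathcal P_{j-1}+I)$. This property is Zariski open and is not affected by rescaling the forms. So it holds for $a(\vartheta)$, for almost every $\vartheta$ and all $j<n$. Induction on $j$ finishes the proof.
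\end{proof}

Fix an inner product on $\mathcal P_{n-1}$. Let $X=(x^1,\dots,x^t)$ be distinct points of $B$, with $t\le n$. The evaluations at these points are independent on $\mathcal P_{n-1}$. The Gram--Schmidt process gives combinations $\lambda_1,\dots,\lambda_t$ of them which are orthonormal in $\mathcal P_{n-1}^*$, where $\lambda_s$ depends only on $x^1,\dots,x^s$. These functionals act on every function on $B$. By Theorem \ref{thm:kergin},
\begin{equation}\label{eq:bounded}
|\lambda_s(F)|\le C\|F\|_{C^{n-1}(B)}
\end{equation}
uniformly in $X$. Define a $t\times mn$ matrix and its volume by
\[
M_X(\vartheta)=\bigl(\lambda_s(\ip{a_i(\vartheta)}{\cdot}^j)\bigr)_{s,\,(i,j)},\qquad\Delta_X=\det(M_XM_X^T)^{1/2}.
\]
The next proof uses the principle, known from ideal interpolation \cite{deBoor}, that limits of point evaluations define an ideal.

\begin{lem}\label{lem:compact}
The quantity $\varpi(\eta)=\sup_X|\{\vartheta:\Delta_X(\vartheta)\le\eta\}|$ tends to zero as $\eta\to0$. Here $|\cdot|$ is Lebesgue measure.
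\end{lem}
\begin{proof}
Otherwise there are $X_r$ and $\eta_r\to0$ for which these measures stay above a positive constant. Passing to a subsequence and using \eqref{eq:bounded}, we may assume that $t$ is fixed and that the functionals $\lambda_s^r$ converge on every polynomial. The limits $\lambda_s$ are orthonormal in $\mathcal P_{n-1}^*$.

For a coordinate $x_l$, the functional $P\mapsto\lambda_s^r(x_lP)$ is again a combination of evaluations on $X_r$. So it is a combination of $\lambda_1^r,\dots,\lambda_t^r$. Its coefficients are bounded, by orthonormality and \eqref{eq:bounded}. Hence $P\mapsto\lambda_s(x_lP)$ is a combination of $\lambda_1,\dots,\lambda_t$, and $\bigcap_s\ker\lambda_s$ is an ideal of codimension $t$.

By Lemma \ref{lem:ideal}, the limit of $M_{X_r}(\vartheta)$ has rank $t$ for almost every $\vartheta$. Thus $\Delta_{X_r}$ converges uniformly to a function which is positive almost everywhere. This is a contradiction.
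\end{proof}

The points of an adaptive algorithm depend on $\vartheta$, so Lemma \ref{lem:compact} does not apply to them directly. The random coefficients $q$ limit this dependence.

\begin{lem}\label{lem:hide}
For every $\delta>0$ there is $\eta>0$ with the following property. If a deterministic adaptive algorithm samples $f_{\vartheta,q}$ at distinct points $X=(x^1,\dots,x^n)$, then $\PP(\Delta_X(\vartheta)\le\eta)\le\delta$.
\end{lem}
\begin{proof}
We may assume that the algorithm is defined for all real answers. Let $\Delta_t$ be the volume belonging to the first $t$ points, with $\Delta_0=1$, and put $y_s=\lambda_s(f_{\vartheta,q})$. The vector $y=(y_1,\dots,y_t)$ determines the first $t$ answers recursively. It therefore determines the first $t+1$ points, which we denote by $X(y)$. By \eqref{eq:bounded}, $y$ lies in a fixed cube $[-C_0,C_0]^t$.

The uniform density of $q$ is at most a constant times the standard Gaussian density. We may thus bound probabilities by taking $q$ Gaussian and restricting $y$ to this cube. Fix $\vartheta$. Then
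\[
y_s=\lambda_s(f_{\vartheta,0})+\rho\ip{M_s}{q},
\]
where $\lambda_s$ and the row $M_s$ of $M_X(\vartheta)$ are determined by $y_1,\dots,y_{s-1}$. By induction, given these observations, $q$ is standard Gaussian on the affine subspace which they define. So $y_s$ is conditionally Gaussian. Its standard deviation is $\rho$ times the distance of $M_s$ from the span of the earlier rows, that is, $\rho\Delta_s/\Delta_{s-1}$ when $\Delta_{s-1}>0$. On the set where $\Delta_t>0$, the law of $y$ therefore has density at most $\rho^{-t}/\Delta_t$.

For any $\eta_t,\eta_{t+1}>0$, Fubini's theorem now gives
\[
\PP(\Delta_t>\eta_t,\ \Delta_{t+1}\le\eta_{t+1})\le\frac C{\eta_t}\int_{[-C_0,C_0]^t}|\{\vartheta:\Delta_{X(y)}(\vartheta)\le\eta_{t+1}\}|\,dy\le\frac{C\varpi(\eta_{t+1})}{\eta_t}.
\]
Start with $\eta_0=1/2$. By Lemma \ref{lem:compact} we can choose $\eta_1,\dots,\eta_n$ successively so that each right-hand side is at most $\delta/n$. Take $\eta=\eta_n$.
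\end{proof}

\subsection{One dimension per sample}

The phenomenon of \cite{KNU} cannot occur if the measurements come from a fixed tame family. Here ``definable'' refers to the structure $\R_{\rm an}$, see Theorem \ref{thm:omin}. The proof uses a curve through points of almost smallest gradient on the level sets, a device taken from the study of gradient trajectories \cite{DK}.

\begin{lem}\label{lem:dim}
Let $\phi(\xi,\theta)$ be a definable real function of a finite-dimensional parameter $\xi$ and of $\theta\in(0,1)^D$, and let $0\le N<D$. There is $C$ such that the following holds. If $\theta$ is uniform and a deterministic algorithm computes $\hat\theta$ from $N$ adaptively chosen values $\phi(\xi_t,\theta)$, then
\[
\PP(\|\hat\theta-\theta\|_\infty\le\varepsilon)\le C\varepsilon^{D-N}\qquad(0<\varepsilon\le1).
\]
\end{lem}
\begin{proof}
We use induction on $N$, for all $D$ and $\phi$ at once. The case $N=0$ is clear. Let $N\ge1$ and $\psi=\phi(\xi_1,\cdot)$. By Theorem \ref{thm:omin}, all finiteness bounds below are uniform in $\xi_1$. The open set $O$ on which $\psi$ is locally $C^1$ has full measure. It is covered by
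\[
O_0=\{\theta\in O:\nabla\psi=0\},\qquad O_j=\{\theta\in O:|\partial_j\psi|=\|\nabla\psi\|_\infty>0\}\quad(1\le j\le D).
\]

\emph{Step 1. Critical points.}
The set $O_0$ is a union of boundedly many connected $C^1$ cells, and $\psi$ is constant on each. Once the first answer is fixed, the rest of the algorithm makes $N-1$ measurements. By induction, $O_0$ contributes at most $C\varepsilon^{D-N+1}$.

\emph{Step 2. An integrable weight.}
For $y\in Y=\psi(O\setminus O_0)$, let $\omega(y)$ be the infimum of $\|\nabla\psi(\theta)\|_\infty$ over all $\theta\in O\setminus O_0$ with $\psi(\theta)=y$. For $\zeta>0$ choose such a point $\Gamma(y)$ with $\|\nabla\psi(\Gamma(y))\|_\infty\le\omega(y)+\zeta$, definably in $(\xi_1,\zeta,y)$. Up to finitely many points, $Y$ splits into intervals on which every coordinate of $\Gamma$ is $C^1$ and monotone. Their number is bounded independently of $\xi_1$ and $\zeta$, so $\int_Y\|\Gamma'\|_1\le C$. Differentiating $\psi(\Gamma(y))=y$ gives $1\le(\omega+\zeta)\|\Gamma'\|_1$. Letting $\zeta\to0$, we obtain
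\begin{equation}\label{eq:talweg}
\int_Y\frac{dy}{\omega(y)}\le C.
\end{equation}

\emph{Step 3. Eliminating a variable.}
By symmetry it is enough to treat $O_D$. Write $\theta=(z,\theta_D)$. On $O_D$, the Jacobian of $\theta\mapsto(z,\psi(\theta))$ is nonzero and has modulus at least $\omega(\psi(\theta))$. The fibres in $O_D$ are discrete and definable, so they have at most $R$ points for some fixed $R$. Let $\Psi_r(y,z)$ be the $r$th point of the fibre over $(z,y)$, ordered by the last coordinate. If there is no such point, put $\Psi_r(y,z)=(z,1/2)$.

Consider the algorithm whose first answer is fixed to be $y$ and whose other answers come from $\Psi_r(y,z)$. Let $E_{r,y}$ be the set of $z\in(0,1)^{D-1}$ for which its first $D-1$ output coordinates are within $\varepsilon$ of $z$. This algorithm makes $N-1$ measurements $\phi(\xi,\Psi_r(y,z))$ of $z$. They belong to one definable family with parameters $(\xi,\xi_1,y)$. By induction, $|E_{r,y}|\le C\varepsilon^{D-N}$. By the change of variables formula and \eqref{eq:talweg}, the contribution of $O_D$ is at most
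\[
\sum_{r=1}^R\int_Y\frac{|E_{r,y}|}{\omega(y)}\,dy\le C\varepsilon^{D-N}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:local} and \ref{thm:4}}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We show that an algorithm which finds the weights can also find $n$ of the coefficients $q_{ij}$, if it is told the others.

By conditioning on the random seed we may assume that the algorithm is deterministic. We may also assume that it samples exactly $N_*-1\ge n$ distinct points. Let $X$ be the first $n$ of them, with functionals $\lambda_s$ and $y_s=\lambda_s(f_{\vartheta,q})$. Let $\hat\vartheta$ minimize $\dist(\hat a,a(\cdot))$ over a finite $\varepsilon$-net of the cube. Whenever the algorithm succeeds, $\|\hat\vartheta-\vartheta\|\le C\varepsilon$.

Fix $\delta>0$ and take $\eta\le1$ from Lemma \ref{lem:hide}. If $\Delta_X(\vartheta)>\eta$, then by the Cauchy--Binet formula there is a set $I$ of $n$ columns such that the square submatrix $M_I$ of $M_X$ satisfies $|\det M_I(\vartheta)|\ge\eta/C$. Let $\mathcal E_I$ be the event that this inequality holds and the algorithm succeeds.

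Fix $I$ and condition on the coefficients $q_{I^c}$. Define $\hat q$ by $\hat q_{I^c}=q_{I^c}$ and the linear equations $\lambda_s(f_{\hat\vartheta,\hat q})=y_s$, $s\le n$. If this system is singular, put $\hat q_I=0$. The entries of $M_X$ are bounded and Lipschitz in $\vartheta$, uniformly in $X$. So on $\mathcal E_I$ we have $\|M_I(\hat\vartheta)^{-1}\|\le C/\eta$, once $\varepsilon$ is small in terms of $\eta$. Moreover,
\[
\rho M_I(\hat\vartheta)(\hat q_I-q_I)=\bigl(\lambda_s(f_{\vartheta,q}-f_{\hat\vartheta,q})\bigr)_{s\le n},
\]
and the right-hand side has norm at most $C\varepsilon$ by \eqref{eq:bounded}.

On $\mathcal E_I$ we have thus estimated the uniform vector $(\vartheta,q_I)$, of dimension $m(d-1)+n=N_*$, up to $C\varepsilon/\eta$. We used $N_*-1$ values from the definable family $f_{\vartheta,q}(x)$, whose parameters are $(x,q_{I^c})$. Lemma \ref{lem:dim} gives $\PP(\mathcal E_I)\le C\varepsilon/\eta$. Summing over $I$, the success probability is at most $\delta+C\varepsilon/\eta$, for every algorithm. Let $\varepsilon\to0$ and then $\delta\to0$.
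\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
By Theorem \ref{thm:local} and dominated convergence, a scheme which identifies almost every member of one family $f_{\vartheta,q}$ has size at least $N_*(m,d)\ge md+1$.

(i) With $g_i^0=\exp$, all members of the family have admissible activations. This gives the bound $md+1$. Next take all weights in a fixed plane. A value of $f$ is then a value of its restriction to the unit disc of that plane, so the size is at least $N_*(m,2)$. For $d=2$ we have $\kappa=m$, hence $N_*(m,2)=m(m+5)/2$.

(ii) Take $g_i(t)=e^t+\sum_{j<n}r_{ij}t^j$ and write $w_i=s_ia_i$. By Fubini's theorem there are fixed lengths $s_i>0$ such that the scheme identifies $f$ for almost all $(r,a)$. Substituting $r_{ij}s_i^j=\rho q_{ij}$, we see that it identifies almost every member of a family with $g_i^0(t)=e^{s_it}$.

(iii) The strict inequalities are preserved by small changes of the weights and by changes of the activations which are small in $C^3[-1,1]$. We can therefore choose polynomials $g_i^0$, and then $\rho$, so that the whole family satisfies the hypotheses of Theorem \ref{thm:1}.
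\end{proof}

\section{Appendix}

We state the three published results used above.

\subsection{Anti-concentration of polynomials}

\begin{thm}[Carbery--Wright \cite{CW}]\label{thm:CW}
Let $u$ be a standard Gaussian vector and let $P$ be a polynomial of degree $l\ge1$. Then
\[
\PP\bigl(|P(u)|\le s(\E P(u)^2)^{1/2}\bigr)\le Cls^{1/l}\qquad(s>0),
\]
with an absolute constant $C$.
\end{thm}

We combine this with the following fact. If the leading form of $P$ is $\ip{T}{u^{\otimes l}}$ with $T$ symmetric, then $\E P(u)^2\ge l!\,\|T\|^2$. The right-hand side is the squared norm of the top Hermite component of $P$.

\subsection{Interpolation at clustering points}

\begin{thm}[Kergin \cite{Kergin}, Micchelli \cite{Micchelli}]\label{thm:kergin}
Let $x^1,\dots,x^t\in B$ and $F\in C^{t-1}(B)$. The polynomial
\[
P(x)=\sum_{j=0}^{t-1}\int_{\Sigma_j}\nabla^jF\Bigl(\sum_{l=0}^js_lx^{l+1}\Bigr)[x-x^1,\dots,x-x^j]\,ds
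\]
agrees with $F$ at $x^1,\dots,x^t$. Here $\Sigma_j=\{s\ge0:\sum_{l=0}^js_l=1\}$ carries the uniform measure of mass $1/j!$. In particular, the coefficients of $P$ are bounded by $C(t,d)\|F\|_{C^{t-1}(B)}$, independently of the points.
\end{thm}

\subsection{Definable families}

A set or map is definable in $\R_{\rm an}$ if it is described by a first order formula involving polynomials, inequalities, and restrictions of real analytic functions to compact boxes inside their domains.

\begin{thm}[see \cite{vdD,vdDM}]\label{thm:omin}
The structure $\R_{\rm an}$ is o-minimal. Consequently:
\begin{enumerate}
\item[(i)] Every definable set has a finite partition into connected $C^1$ cells, on each of which a given definable function is $C^1$. In one variable the function can also be made monotone on each cell.
\item[(ii)] In a definable family, the number of cells can be bounded independently of the parameter.
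\item[(iii)] Every definable family of nonempty sets has a definable selection.
\end{enumerate}
\end{thm}

\end{document}
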